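\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\Rels}{\mathcal R}
\newcommand{\self}{\mathit{self}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\goal}{\psi_{\mathit{goal}}}
\newcommand{\st}[1]{\mathtt{#1}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\PSP}{\textup{\textsc{PSpace}}}
\newcommand{\EXP}{\textup{\textsc{ExpTime}}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}

\title{The Decidability Frontier of Safety Verification for\\ Data-Aware Parameterised Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
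We study the safety of parameterised multi-agent systems (PMASs), in which an environment interacts with an unknown number of agents and every component can query a read-only database. Felli, Gianola and Montali proved the problem decidable for finite-state templates under the interleaved semantics, assuming a locality condition that forbids joins between agents. We drop locality and make the templates infinite-state: each agent has $k$ registers over an infinite domain, the environment has $m$, and actions take data parameters. The database is an arbitrary, unconstrained interpretation of relations of arity at most $r$. Under the interleaved semantics, we prove that safety is decidable if and only if $k=0$, or $m=0$, or $k=m=1$, or $k=1$ and $r\le 1$. For every fixed decidable triple $(k,m,r)$, with control states listed explicitly, we show that unsafety is complete for one of \NP, \PSP, \EXP\ and \NEXP. Under the concurrent semantics, we prove that safety is undecidable already for finite-state templates with local protocols.
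\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The designer of a multi-agent system often knows the programs that the agents will run, but knows neither how many agents will be deployed nor which data they will meet. Parameterised verification asks for guarantees that do not depend on these unknowns \cite{Bloem15,KL16}. The basic task is \emph{safety}: to establish that no bad state can be reached, for any number of agents and any content of the background database.

Felli, Gianola and Montali \cite{FGM20,FGM21} formalised this task for parameterised multi-agent systems (PMASs), under an \emph{interleaved} and a \emph{concurrent} semantics, and approached it by SMT-based backward search. Their decidability theorem \cite[Section~5.2]{FGM20} has three restrictions. The templates are finite-state. The semantics is the interleaved one. Finally, transitions and goal must be \emph{local}, so that no atom relates the variables of two different agents. They leave data-aware systems, and systems beyond the interleaved semantics, to future work.

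In this paper we determine how far these restrictions can be lifted. We allow arbitrary joins, give $k$ data registers to each agent and $m$ to the environment, and let the database have unconstrained relations of arity at most $r$. Our main result (Theorem~\ref{thm:main}) is the classification of interleaved PMASs in Table~\ref{tab:main}, which covers every triple $(k,m,r)$. The systems of \cite{FGM20} lie in its first row. We also prove that the restriction on the semantics cannot be lifted (Theorem~\ref{thm:conc}).

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
agents & environment & $r=0$ & $r=1$ & $r\ge2$\\
\midrule
$k=0$ & $m=0$ & \NP & \NP & \NP\\
$k=0$ & $m\ge1$ & \NP & \PSP & \PSP\\
$k\ge1$ & $m=0$ & \NP & \EXP & \EXP\\
$k=1$ & $m=1$ & \NP & \NEXP & \NEXP\\
$k=1$ & $m\ge2$ & \NEXP & \NEXP & undecidable\\
$k\ge2$ & $m\ge1$ & undecidable & undecidable & undecidable\\
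\bottomrule
\end{tabular}
\caption{Unsafety of interleaved PMASs, for fixed $k,m,r$. Each complexity entry is a completeness result. In the column $r=0$ there are no database relations.}
\label{tab:main}
\end{table}

Section~\ref{sec:related} compares these results with earlier work. Section~\ref{sec:pmas} defines PMASs with data, and Section~\ref{sec:mono} reduces the interleaved ones to systems that only accumulate facts. Section~\ref{sec:verif} states the theorems and outlines their proofs, which are given in full in the Appendix. Section~\ref{sec:concl} concludes.

\bigskip
\textbf{Example scenario.}
A ground vehicle and a fleet of drones leave a depot to inspect a network of sites. A database records which sites are linked, which are within radio range of each other, and which interfere. A drone may fly along a link if another drone is within range of the destination. The vehicle may drive along a link if at least one drone escorts it. We ask whether two drones can ever occupy interfering sites, for some fleet and some network.

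A drone's position ranges over unboundedly many sites, and both the flight rule and the goal join the positions of two drones. So the system is neither finite-state nor local. It has $k=m=1$ and $r=2$, and our results decide safety for every design of this kind. If designs may give the vehicle a second register, say for a return point, the problem becomes undecidable.

\section{Related Work and Contribution}
\label{sec:related}

\subsection{Parameterised verification}

Many finite-state models have a \emph{copycat} property: whatever one process does, further processes can imitate. It yields low complexity for reconfigurable broadcast networks \cite{DSTZ12} and for shared memory with a leader \cite{EGM16}, and it is treated uniformly in \cite{EJW24}. Lemma~\ref{lem:clone} is a version of this argument, and the first row of Table~\ref{tab:main} follows from it by familiar reasoning. Decidability alone, in that row, can also be derived from the theory of well-structured systems \cite{ACJT96,GR10}. Global tests combined with synchronous steps are a known source of undecidability \cite{EK03,EJ26}. Theorem~\ref{thm:conc} shows that the concurrent semantics provides such tests, although all its protocols are existential.

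With data, broadcast networks of register automata have undecidable coverability when messages carry two values \cite{DST13}, and decidable coverability when they carry one \cite{GMW24}. Abdulla et al.\ \cite{AANKS26} study identical threads with local and shared registers. They prove reachability \PSP-complete. With a primitive that generates fresh values, they prove it undecidable, and decidable again for one local or one shared register. These models compare values by equality only and have no background database. Our undecidability proofs use the standard idea of linking distinct values into a list. PMASs have no freshness primitive, however, so distinctness has to be enforced by existential protocols.

\subsection{PMAS verification}

Cutoff and abstraction techniques for parameterised agents, with and without data, are developed in \cite{KL16,BKL17}. The work closest to ours is \cite{FGM20,FGM21}, together with the relational artifact systems (RASs) on which it builds \cite{CGGMR20}. The decidable classes of RASs in \cite{CGGMR20} exclude arrays, or require locality, or restrict the schema to be tree-like. The later relational action bases inherit their decidable cases from these \cite{GGMR22}. RASs allow keys and compulsory bulk updates, so our classes are not comparable with theirs.

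$\bullet$ \textbf{In the decidability guarantees.}
Our conditions only count registers and arities. They place no restriction on joins, on negated atoms or on comparisons of agent identifiers. Table~\ref{tab:main} shows that no weaker condition on these three numbers suffices. We obtain the results by new decision procedures: backward search itself can diverge on the decidable classes (Section~\ref{sec:classification}).

$\bullet$ \textbf{In the data dimension.}
The case $k=0$ is essentially that of a register automaton over a database, and we adapt the known argument \cite{BST13}. For $m=0$ we saturate sets of atomic types, as in satisfiability tests for Datalog \cite{HMSS01}, and we add a treatment of synchronisations that cannot be repeated. The main new cases are those where agents and environment both hold data. We know of no earlier result that decides the case $k=m=1$ over arbitrary relations.

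$\bullet$ \textbf{In the technique.}
For $k=m=1$ we show that a run needs only linearly many queries in the number of its values. We then merge values, using the counting argument behind Hansel's lemma \cite{Hansel64}. For $k=1$ and $r\le1$ we select representative values with level-dependent quotas, in the spirit of Rackoff's bound for Petri nets \cite{Rackoff78}.

\section{PMASs with Data}
\label{sec:pmas}

We extend the model of \cite{FGM20} with registers and action parameters. Let $\Delta$ be a countably infinite set of \emph{values}. A system has a finite set $C\subseteq\Delta$ of \emph{constants}, containing a value $\bot$, and a finite set $\Rels$ of relation symbols of positive arity. An \emph{interpretation} $\I$ assigns to each symbol a relation over $\Delta$. It is the read-only database and never changes during a run.

\begin{definition}
A \textbf{template} consists of:
\begin{itemize}
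\item a finite set of control states, one of which is initial;
\item finitely many state variables, each taking a given constant value in each control state;
\item a tuple of registers;
\item finite disjoint sets of local and synchronisation actions, each action $\alpha$ having a tuple of parameters;
\item for each action $\alpha$, an agent formula $P(\alpha)$, its protocol;
\item a total function $\delta$ from control states and actions to control states;
\item for each action $\alpha$ and each register, an update term, which is a register of the template, a parameter of $\alpha$ or a constant.
\end{itemize}
\end{definition}

A \emph{local state} is a control state together with values for the registers. The initial local state has $\bot$ in every register. We write $\nxt(s,\alpha,\bar d)$ for the local state obtained from $s$ by applying $\delta$ and the update terms of $\alpha$, with arguments $\bar d$ for the parameters.

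A \textbf{PMAS} consists of $C$, $\Rels$, finitely many agent templates and one environment template. Synchronisation actions are common to all templates, whereas control states and local actions are private. We write $L$ for the set of control states of all agent templates, and $Q$ for that of the environment. In a \textbf{$(k,m,r)$-PMAS}, agent templates have at most $k$ registers, the environment has at most $m$, and relations have arity at most $r$. By adding unused registers we may assume exactly $k$ and $m$.

A \emph{snapshot} gives a local state to the environment and to each member of a finite set of agents, each of which instantiates an agent template. It is \emph{initial} if all these states are initial.

\subsection{Agent formulae}

An \emph{index} $i$ is an \textsc{id} variable, whose sort is an agent template, or the symbol $e$ for the environment, or the symbol $\self$ for the acting agent. The last is available only in protocols of agents. Terms and formulae are given by
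\[
t ::= c \mid p \mid v^{[i]} \mid x^{[i]},\qquad
\psi ::= t=t' \mid R(t_1,\dots,t_n)\mid l^{[i]} \mid i=i' \mid \neg\psi \mid \psi\lor\psi' .
\]
Here $c\in C$, $R\in\Rels$, and $p$ is a parameter of the action concerned. Further, $v$, $x$ and $l$ are a state variable, a register and a control state of the template of $i$. The atom $l^{[i]}$ says that $i$ is in control state $l$.

The \textsc{id} variables are existentially quantified: a formula holds in a snapshot if it is true under some \emph{grounding}, which maps them, not necessarily injectively, to agents of the right sorts. An action with arguments $\bar d$ is \emph{executable} by a component if its protocol holds for these arguments and, when the component is an agent, with $\self$ denoting it. An agent can copy another's data by equating it with a parameter.

A formula is \emph{local} if it is a disjunction of conjunctions in which each conjunct either compares indices or mentions at most one agent, besides the environment. We never assume locality.

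\begin{example}\emph{(cont.d)}
Drones have a register $\st{loc}$, the vehicle has a register $\st{pos}$, and $\bot$ is the depot. The local action $\st{fly}(p)$ stores $p$ and has protocol $\mathit{Link}(\st{loc}^{[\self]},p)\land j\ne\self\land\mathit{Range}(\st{loc}^{[j]},p)$. The synchronisation action $\st{drive}(p)$ stores $p$ in every component that performs it. Its protocol is $\mathit{Link}(\st{pos}^{[e]},p)$ for the vehicle and $\st{loc}^{[\self]}=\st{pos}^{[e]}$ for drones. The goal is $j_1\neq j_2\land\mathit{Interfere}(\st{loc}^{[j_1]},\st{loc}^{[j_2]})$.
\end{example}

\subsection{Concurrent and interleaved PMASs}

In a step, each component either idles or performs an executable action with some arguments, and changes its state according to $\nxt$. All protocols are evaluated in the snapshot before the step.

\begin{definition}
A step is legal in the \textbf{interleaved} semantics if one of the following holds:
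(i) all actions performed are local;
(ii) the environment and at least one agent perform the same synchronisation action with the same arguments, and every other agent does likewise or idles.

It is legal in the \textbf{concurrent} semantics if moreover, in case (i), a component idles only when it has no executable local action and, in case (ii), an agent idles only when it cannot execute that action with those arguments.
\end{definition}

\subsection{Runs and the reachability task}

A \emph{run} under $\I$ is a finite sequence of legal steps from an initial snapshot. A \emph{goal} $\goal$ is an agent formula without parameters and without $\self$. The PMAS is \textbf{unsafe} if some run, under some interpretation, ends in a snapshot satisfying $\goal$. Otherwise it is \textbf{safe}. A run inspects finitely many tuples, so it makes no difference whether relations are required to be finite.

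The input of the unsafety problem is a PMAS, with its control states listed explicitly, and a goal. Only $k$, $m$ and $r$ are fixed. In particular, the numbers of constants, relation symbols, parameters and \textsc{id} variables are unbounded.

\begin{remark}
The PMASs of \cite{FGM20} are those with $k=m=0$ and no parameters. Their variables are typed, but every term then denotes a constant, so our use of a single domain loses nothing.
\end{remark}

\section{PMASs as Monotone Systems}
\label{sec:mono}

This section concerns the interleaved semantics. A \emph{fact} is a local state of an agent template. A \emph{configuration} is a pair $(s,F)$, where $s$ is a local state of the environment and $F$ is a set of facts. The initial configuration $(s^0,F^0)$ consists of the initial local states of all templates.

A \emph{test} of a formula consists of an environment state $s$, arguments for the parameters, a partition of the \textsc{id} variables (and of $\self$, if available) into classes, and a fact of the right template for each class. Different classes may have the same fact. The formula is evaluated as if each class were a distinct agent, in the state given by its fact. The test \emph{succeeds} under $\I$ if the result is true. It is a test \emph{at} $(s,F)$ if all its facts lie in $F$.

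\begin{definition}
Fix $\I$. A \textbf{move} at $(s,F)$ consists of an action $\alpha$, arguments $\bar d$, a finite set $H\subseteq F$ of \emph{participants} whose templates have the action $\alpha$, and the following successful tests at $(s,F)$ with arguments $\bar d$:
\begin{itemize}
\item for each $h\in H$, a test of the protocol of $\alpha$ in the template of $h$, which gives $\self$ the fact $h$;
\item if $\alpha$ is an action of the environment, a test of its protocol there.
\end{itemize}
The set $H$ is empty exactly when $\alpha$ is a local action of the environment. The move adds to $F$ its \emph{products} $\nxt(h,\alpha,\bar d)$, for $h\in H$. It replaces $s$ by $\nxt(s,\alpha,\bar d)$ if $\alpha$ is an action of the environment.

A \textbf{witness} is an interpretation, a finite sequence of moves from $(s^0,F^0)$, and a successful test of $\goal$ at the last configuration.
\end{definition}

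Moves are \emph{monotone}: a move at $(s,F)$ is also a move at $(s,F')$ whenever $F\subseteq F'$.

The \emph{values of a test} are all the constants, its arguments, and the register contents of its environment state and of its facts. Its \emph{atoms} are the ground relational atoms obtained by evaluating the terms in its formula. The values of a witness are those of its tests; they include all values in its configurations. Let $w\geq1$ bound the number of \textsc{id} variables in a formula, $\ell$ the number of relational atoms in a formula, and $\nu$ the number of parameters of an action. Every test has at most
\[
W=|C|+m+\nu+k(w+1)
\]
values.

\begin{lemma}\label{lem:clone}
An interleaved PMAS is unsafe iff it has a witness. A witness with $N$ moves and final set of facts $F$ yields a run to $\goal$ with $N$ steps and at most $w|F|+N$ agents.
\end{lemma}

\begin{proof}
We follow a run by moves, keeping the same environment state and keeping the current states of all agents in $F$. Every grounding induces a test. A synchronisation step becomes one move. A local step becomes one move for each acting agent, followed by one for the environment if it acts. These are moves by monotonicity, since the environment changes last.

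Conversely, take a witness. For each non-initial fact $f\in F$, fix the first move that produces it and a participant from which it is produced. Iterating gives a \emph{history} of $f$: a chain of facts from an initial one to $f$, along moves of increasing position. For each $f\in F$ take $w$ \emph{resident} agents, which follow this history and then idle forever. For each move with participants take one more agent, which follows the history of some participant, takes part in that move, and then idles.

Step $i$ of the run is performed by the agents scheduled for move $i$, and by the environment if the action is one of its own. Before this step, every fact available to move $i$ is occupied by its $w$ residents, and these do not act. So each test becomes a grounding: send the class of $\self$ to the acting agent and the other classes to distinct residents. A synchronisation has at least one agent, so the step is legal. The test of the goal becomes a grounding in the same way.
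\end{proof}

\begin{lemma}\label{lem:short}
If there is a witness with $n$ values, there is one with no further values and at most $(|L|n^k+1)\,|Q|\,n^m$ moves. For fixed $k$ and $m$, the existence of a witness with at most $n$ values can be checked nondeterministically in time polynomial in $n$ and the input size.
\end{lemma}

\begin{proof}
Cut out the moves between repetitions of a configuration. The sets of facts form a chain of at most $|L|n^k+1$ sets, and there are at most $|Q|n^m$ environment states. This gives the bound. Each move has at most $|L|n^k$ participants. So we can guess all moves and tests, guess one truth value for each ground atom that occurs, and check them.
\end{proof}

\section{Verification}
\label{sec:verif}

\subsection{The Classification}
\label{sec:classification}

\begin{theorem}\label{thm:main}
Fix $k,m,r\ge0$. Unsafety of interleaved $(k,m,r)$-PMASs is decidable if and only if
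\[
k=0,\qquad\text{or}\quad m=0,\qquad\text{or}\quad k=m=1,\qquad\text{or}\quad k=1\text{ and }r\le1 .
\]
In these cases it is complete, under polynomial-time reductions, for the class shown in Table~\ref{tab:main}.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:finite}--\ref{thm:unary}. The lower bounds are Theorems~\ref{thm:hard} and~\ref{thm:undec}, and they persist when $k$, $m$ or $r$ increases.
\end{proof}

Theorem~\ref{thm:main} cannot be proved by showing that backward search terminates. Consider the following $(1,0,2)$-PMAS. An agent in control state $\st{off}$ may switch to $\st{on}$ if $\st{on}^{[j]}\land R(x^{[j]},x^{[\self]})$. The goal is $\st{on}^{[j]}\land T(x^{[j]})$. Agents start in a third state that they cannot leave, so the system is safe. Now take agents holding distinct values $a_0,\dots,a_n$, the first in $\st{on}$ and the others in $\st{off}$. Let $R$ be the successor relation on these values and $T=\{a_n\}$. The goal is exactly $n$ steps away. Hence every preimage contributes new states, and no fixpoint is reached.

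\subsection{Conditions for Decidability}

All theorems in this subsection concern the interleaved semantics. The first one removes locality from the decidability result of \cite{FGM20} and adds explicit bounds.

\begin{theorem}\label{thm:finite}
Let $k=m=0$. An unsafe PMAS has a run to $\goal$ with at most $(|L|+1)|Q|$ steps and at most $w|L|+(|L|+1)|Q|$ agents. Unsafety is in \NP, even if the arity is unbounded.
\end{theorem}

\begin{proof}
The bounds follow from Lemmas~\ref{lem:clone} and~\ref{lem:short}. A witness of this length has at most $|C|+\nu(|L|+1)|Q|$ values, so Lemma~\ref{lem:short} also gives membership in \NP.
\end{proof}

\begin{theorem}\label{thm:oneside}
Fix $k,m,r$. Unsafety is in \PSP\ if $k=0$, and in \EXP\ if $m=0$. In both cases it is in \NP\ if $r=0$.
\end{theorem}

\begin{proof}[Proof Sketch]
For $k=0$ we only track the database on the values currently stored. For $m=0$, a move that repeats an earlier change of the environment's state lies on a cycle that can be replayed. We name the arguments of the other moves, of which there are at most $|Q|^2$, and saturate all remaining facts up to atomic type. See Appendix~\ref{app:oneside}.
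\end{proof}

\begin{theorem}\label{thm:oneone}
Let $k=m=1$ and $\kappa=2|L|+4|Q|+1$. An unsafe PMAS has a witness with at most $16\kappa W^2\,2^{4\ell\kappa W}$ values. Hence unsafety is in \NEXP, even if the arity is unbounded, and in \NP\ if $r=0$.
\end{theorem}

\begin{proof}[Proof Sketch]
A witness with $n$ values can be rebuilt from $\kappa n$ distinct tests. If $n$ is minimal, no two non-constant values can be merged. So any two of them share a test, or are distinguished by the database in a common context. With so few tests, this bounds $n$. See Appendix~\ref{app:oneone}.
\end{proof}

\begin{theorem}\label{thm:unary}
Let $k=1$ and $r\le1$, and fix any $m$. An unsafe PMAS has a witness with at most $|C|+W\,2^{|\Rels|+|L|+|L|^2}$ values. Hence unsafety is in \NEXP.
\end{theorem}

\begin{proof}[Proof Sketch]
A value is described by the relations it satisfies and the facts it occurs in. We keep the first values that attain each description, and use them as substitutes for later ones. See Appendix~\ref{app:unary}.
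\end{proof}

By Lemmas~\ref{lem:clone} and~\ref{lem:short}, the last two theorems also give exponential bounds on the number of agents and on the length of a shortest run to the goal.

\subsection{Hardness and Undecidability}

\begin{theorem}\label{thm:hard}
Unsafety of interleaved $(k,m,r)$-PMASs is \NP-hard for $(0,0,0)$, \PSP-hard for $(0,1,1)$, \EXP-hard for $(1,0,1)$, and \NEXP-hard for $(1,1,1)$ and for $(1,2,0)$.
\end{theorem}

\begin{theorem}\label{thm:undec}
Unsafety of interleaved $(k,m,r)$-PMASs is undecidable for $(2,1,0)$ and for $(1,2,2)$. In the second case one binary relation suffices.
\end{theorem}

\begin{theorem}\label{thm:conc}
Unsafety of concurrent $(0,0,0)$-PMASs is undecidable, even without parameters and synchronisation actions, and with local protocols and goal.
\end{theorem}

The reductions are given in Appendices~\ref{app:hard}--\ref{app:conc}. The systems in Theorem~\ref{thm:conc} belong to the original model of \cite{FGM20}. For concurrent systems, that paper proves backward search complete but only partially sound: it may report spurious unsafety. Theorem~\ref{thm:conc} shows that no procedure for them is both always correct and always terminating.

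\section{Conclusions and Future Work}
\label{sec:concl}

We have classified safety of interleaved PMASs by the number of registers and the arity of the database, without any locality assumption, and shown that the concurrent semantics is undecidable. Our database relations are unconstrained, so keys, orders and arithmetic lie outside these results. Bounding the number of action parameters, on which the lower bounds with data rely, might give further decidable classes. We have not implemented the procedures. It would be useful to know whether the merging argument for $k=m=1$ can accelerate an SMT-based backward search.

\appendix
\section{Appendix}

Except in Appendix~\ref{app:conc}, we use Lemma~\ref{lem:clone} and reason about witnesses instead of runs.

\subsection{Proof of Theorem~\ref{thm:oneside}}
\label{app:oneside}

\paragraph{The case $k=0$.}
Facts contain no values. A move therefore involves only the constants, the contents $\bar a$ of the environment's registers, and the arguments.

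The algorithm stores the configuration and the restriction of the interpretation to $C\cup\bar a$, up to renaming of non-constant values. It starts by guessing the restriction to $C$. In each round it guesses arguments $\bar d$, each either in $C\cup\bar a$ or new, and extends the restriction to them. It guesses and checks a move, and then forgets the values that are no longer stored. It may accept whenever the goal has a successful test.

Every witness gives an accepting computation. Conversely, in an accepting computation, take each new value to be one never used before. Each round then decides only atoms that contain such a value. So the decisions are consistent and extend to an interpretation, which gives a witness.

For fixed $r$ the algorithm uses polynomial space. If $r=0$, there are at most $(|C|+m)^m$ register contents up to renaming. A computation without repetitions then has at most $(|L|+1)|Q|(|C|+m)^m$ rounds, which gives \NP.

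\paragraph{The case $m=0$.}
The states of the environment are now the elements of $Q$. We use a consequence of Fra\"iss\'e's theorem \cite[Section~7.1]{Hodges93}. Every $\Rels$-structure $\mathcal D$ on a finite set $D\subseteq\Delta$ extends to an interpretation $\mathcal U$ such that:
\begin{enumerate}
\item[(U1)] every finite structure extending $\mathcal D$ embeds into $\mathcal U$ by a map fixing $D$ pointwise;
\item[(U2)] any two tuples of the same atomic type over $D$ are related by an automorphism of $\mathcal U$ fixing $D$ pointwise.
\end{enumerate}
The \emph{atomic type} of a tuple over $D$ records which equalities and relational atoms hold among its entries and the elements of $D$.

A \emph{plan} consists of such a structure $\mathcal D$, with $C\subseteq D$ and $|D|\le|C|+\nu|Q|^2$, and of entries $(q_i,\alpha_i,\bar d_i,q_i')$ for $1\le i\le\lambda$, where $\lambda\le|Q|^2$ and each $\bar d_i$ is a tuple over $D$. Let $q'_0$ be the initial state of the environment. Let $G_i$ be the directed graph with edges $(q_1,q'_1),\dots,(q_i,q'_i)$, and let $K_i$ be the set of states reachable from $q_i'$ in $G_i$. Working under $\mathcal U$, define possibly infinite sets of facts as follows.
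\begin{itemize}
\item $E_0=F^0$. For $i\geq1$, $E_i$ consists of $F_{i-1}$ and the products of all moves at $(q_i,F_{i-1})$ that have action $\alpha_i$ and arguments $\bar d_i$ and lead to $q_i'$.
\item $F_i$ is the least superset of $E_i$ that contains the products of every move at $(q,F_i)$ leading from some $q\in K_i$ to a state of $K_i$.
\end{itemize}
The plan is \emph{successful} if, for each $i\geq 1$, we have $q_i\in K_{i-1}$ and at least one move as in the definition of $E_i$ exists, and if the goal has a successful test at $(q,F_\lambda)$ for some $q\in K_\lambda$.

\begin{lemma}
There is a witness iff there is a successful plan.
\end{lemma}

\begin{proof}
Given a witness, select the moves whose pair of source and target states in $Q$ occurs for the first time. They give the entries. Let $D$ consist of the constants and the arguments of these moves, and let $\mathcal D$ be the restriction of the interpretation to $D$. By (U1) we may assume that the witness is under $\mathcal U$. After the $i$-th selected move and before the next, the environment follows edges of $G_i$ from $q'_i$, so it stays in $K_i$. By induction on the moves, the facts stay in $F_i$. Hence the plan is successful.

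Conversely, take a successful plan. Every state on an edge of $G_i$ reaches $q'_i$ in $G_i$. This follows by induction, since $q'_{i-1}$ reaches $q_i$. So $K_i$ is strongly connected in $G_i$. We prove the following by induction on $i$.

\begin{quote}
For every finite $X\subseteq F_i$ and every $q\in K_i$, some sequence of moves leads from the initial configuration to $(q,F)$ with $X\subseteq F$, and contains a move along each edge of $G_i$.
\end{quote}

Each move uses finitely many facts. So $X$ is obtained from a finite $Y\subseteq E_i$ by finitely many moves between states of $K_i$.

We first reach $q_i'$ with all facts of $Y$. For $i=0$ the empty sequence does so. For $i\geq1$, moves with the same source, action and arguments can be combined by uniting their participants. So a single move at $(q_i,F_{i-1})$, leading to $q_i'$, produces all of $Y\setminus F_{i-1}$. Apply the induction hypothesis to $q_i$ and to the facts used by this move together with $Y\cap F_{i-1}$. Then append the move.

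The sequence now contains a move along each edge of $G_i$. By monotonicity these moves can be repeated, so the environment can travel freely in $K_i$. Perform the moves that generate $X$, travelling to the source of each in turn, and finally travel to $q$. This proves the claim. For $i=\lambda$, applied to the facts in the test of the goal, it gives a witness.
\end{proof}

All $E_i$ and $F_i$ are invariant under the automorphisms of $\mathcal U$ that fix $D$ pointwise. By (U2), membership of a fact depends only on its \emph{type}, that is, its control state and the atomic type of its registers over $D$.

Every product of a move is the product of a move with one participant. Such a move is described by its action, its source, the partitions and control states in its at most two tests, and the atomic type over $D$ of all the values involved. For fixed $r$ this description has polynomial size. By (U1), every atomic type that extends $\mathcal D$ is realised in $\mathcal U$. Moves without participants and tests of the goal are described similarly. So we can compute all $E_i$ and $F_i$, and check success, by enumerating descriptions. There are exponentially many plans, descriptions and types of facts, which gives \EXP.

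If $r=0$, there are at most $|L|(|D|+k)^k$ types of facts. Guess the plan and, in order, one description for each type added to some $E_i$ or $F_i$. Guess also the moves and the test required for success. The guessed sets are contained in the true ones and can equal them. By monotonicity this is a correct \NP\ algorithm. \qed

\subsection{Proof of Theorem~\ref{thm:oneone}}
\label{app:oneone}

Let $k=m=1$. Over $n$ values there are at most $|L|n$ facts and $|Q|n$ environment states. The next lemma depends on both numbers being linear in $n$.

\begin{lemma}\label{lem:sparse}
If there is a witness with $n$ values, there is one with no further values and at most $\kappa n$ distinct tests.
\end{lemma}

\begin{proof}
We process the moves in order and build a new sequence that leads to the same configuration as the processed prefix. The new sequence consists of \emph{kept} moves, possibly repeated. Let $G$ be the directed graph whose vertices are the environment states visited so far, with one edge for each kept move. The new sequence traces a walk in $G$ that visits every vertex.

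Let the next move lead from $(s,F)$ to $(s',F')$.
\begin{enumerate}
\item If $F'\ne F$, keep and append the move, retaining only one participant for each fact in $F'\setminus F$.
\item If $F'=F$ and $G$ has a possibly empty path from $s$ to $s'$, append the kept moves along this path. They are moves by monotonicity, and their products are already in $F$.
\item Otherwise keep and append the move, retaining at most one participant.
\end{enumerate}

Case 1 occurs at most $|L|n$ times and retains at most $|L|n$ participants in total. It contributes at most $2|L|n$ tests.

In case 3, either $s'$ is a new vertex, or the walk has already visited it. In the latter case $s'$ reaches $s$ in $G$, but $s$ does not reach $s'$. The new edge then merges at least two strongly connected components. The number of components starts at one and increases, by one, only when a vertex is added. So each alternative occurs at most $|Q|n$ times, and case 3 contributes at most $4|Q|n$ tests.

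The goal contributes one more test.
\end{proof}

Choose a witness with the least possible number $n$ of values. By Lemma~\ref{lem:sparse} we may assume that it has at most $\kappa n$ distinct tests. Let $\I$ be its interpretation, and call an atom \emph{tested} if it is an atom of one of these tests.

For a value $a$, take each tested atom containing $a$ and replace every occurrence of $a$ by a hole. Let $\Gamma(a)$ be the set of resulting \emph{contexts}. For $\gamma\in\Gamma(a)$, let $f_a(\gamma)$ be the truth value under $\I$ of the atom obtained by putting $a$ back. Values $a$ and $b$ \emph{clash} if $f_a(\gamma)\ne f_b(\gamma)$ for some $\gamma\in\Gamma(a)\cap\Gamma(b)$.

\begin{lemma}\label{lem:merge}
Any two distinct non-constant values of this witness either occur in a common test or clash.
\end{lemma}

\begin{proof}
Suppose that $a$ and $b$ do neither. Let $\theta$ map $b$ to $a$ and fix all other values.

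Let $A$ and $B$ be distinct tested atoms with $\theta(A)=\theta(B)$. At some position one has $a$ and the other has $b$; say $A$ has $a$. No tested atom contains both values. So $B$ is obtained from $A$ by replacing every $a$ by $b$, and the two atoms give the same context in $\Gamma(a)\cap\Gamma(b)$. As there is no clash, they have the same truth value. Hence there is an interpretation $\I'$ that gives $\theta(A)$ the truth value of $A$ under $\I$, for every tested atom $A$.

Apply $\theta$ to all environment states, facts and arguments in the witness. The map $\theta$ fixes the constants and is injective on the values of each test, so equalities between terms keep their truth values. Relational atoms keep theirs by the choice of $\I'$. Atoms about indices and control states are unaffected. Finally, $\theta$ fixes the initial configuration and commutes with $\nxt$. If two participants of a move become equal, retain one of their tests. We obtain a witness under $\I'$ with fewer values, a contradiction.
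\end{proof}

We now bound $n$. If $n\le2|C|$ we are done, since $|C|\le W$. Otherwise more than $n/2$ values are non-constant. Let the \emph{degree} of a value be the number of distinct tests in which it occurs, and put $d=4\kappa W$. The degrees sum to at most $\kappa Wn$, so at most $n/4$ values have degree above $d$. Hence at least $n/4$ non-constant values have degree at most $d$.

Each of these shares a test with at most $d(W-1)$ other values. A greedy choice gives a set $J$ of at least $n/(4dW)$ of them, no two of which share a test. By Lemma~\ref{lem:merge}, any two members of $J$ clash.

Assign independent, uniformly random truth values to all contexts. For $a\in J$, consider the event that the assignment agrees with $f_a$ on $\Gamma(a)$. Its probability is at least $2^{-\ell d}$, because $|\Gamma(a)|\le\ell d$. These events are pairwise disjoint, because the members of $J$ clash. Therefore $|J|\le2^{\ell d}$ and
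\[
n\le 4dW\,2^{\ell d}=16\kappa W^2\,2^{4\ell\kappa W}.
\]
This bound is exponential in the input size. It is polynomial if $r=0$, since we can then take $\ell=0$. Lemma~\ref{lem:short} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unary}}
\label{app:unary}

Let $k=1$ and $r\le1$. Fix a witness with interpretation $\I$ and configurations $(s_i,F_i)$, $0\le i\le N$. We consider only values of this witness.

\paragraph{Selecting values.}
The \emph{colour} of a value $a$ is the set of relations that hold of it. Its \emph{marks} at time $i$ are the control states $l$ with $(l,a)\in F_i$. Its \emph{profile} at time $i$ is the pair of its colour and its marks. For profiles, $\pi<\pi'$ means that the colours agree and the marks of $\pi$ are strictly included in those of $\pi'$. The profile of a value can only increase with time.

Give a profile $\pi$ with set of marks $M$ the quota $u(\pi)=W\,2^{|L|(|L|-|M|)}$. Then
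\begin{equation}\label{eq:quota}
u(\pi)\ \ge\ W+\sum_{\pi'>\pi}u(\pi').
\end{equation}
This is clear if $M=L$. Otherwise the right side has at most $2^{|L|}$ summands, each at most $u(\pi)/2^{|L|}$.

Let $Z(\pi)$ consist of the first $u(\pi)$ values that attain exactly the profile $\pi$, with ties broken arbitrarily, or of all such values if there are fewer. Put $Z=C\cup\bigcup_\pi Z(\pi)$. Its size is within the bound of the theorem. We shall build a witness over $Z$.

A profile $\pi$ is \emph{full} at time $i$ if $Z(\pi)$ has $u(\pi)$ members and all have attained $\pi$ by time $i$. If a value outside $Z(\pi)$ has profile $\pi$ at time $i$, then $\pi$ is full at time $i$. A value $a$ is \emph{released} at time $i$ if its current profile is full, and $a\notin Z(\pi')$ for every profile $\pi'$ that it first attains after time $i$. We need three properties.
\begin{enumerate}
\item[(a)] \emph{An unreleased value belongs to $Z$.} It belongs to $Z(\pi)$ for its current profile or for a later one.
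\item[(b)] \emph{A released value stays released.} When it attains a new profile $\pi'$ it is not in $Z(\pi')$, so $\pi'$ is then full.
\item[(c)] \emph{If $\pi$ is full at time $i$, at least $W$ members of $Z(\pi)$ are released at time $i$.} By \eqref{eq:quota}, at least $W$ members lie in no $Z(\pi')$ with $\pi'>\pi$. The current profile of such a member is $\pi$ or some $\pi'>\pi$, and is full in either case. Its later profiles are all greater than $\pi$.
\end{enumerate}

\paragraph{The simulation.}
We construct a sequence of moves under $\I$, with configurations $(s_i',F_i')$, that uses only values in $Z$. Call a partial injection $\eta$ from values to $Z$ \emph{good at time $i$} if:
\begin{itemize}
\item it preserves colours, fixes the unreleased values in its domain, and maps released values to released values;
\item $(l,\eta(a))\in F'_i$ whenever $(l,a)\in F_i$ and $a$ is in its domain.
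\end{itemize}
A value is \emph{held} at time $i$ if it is a constant or is in a register of $s_i$. We maintain three invariants.
\begin{enumerate}
\item[(I1)] If $a$ is unreleased at time $i$ and $(l,a)\in F_i$, then $(l,a)\in F_i'$.
\item[(I2)] If $b\in Z(\pi)$ has attained $\pi$ by time $i$, then $(l,b)\in F_i'$ for every mark $l$ of $\pi$.
\item[(I3)] There is a good injection $\eta_i$, defined on the held values, which fixes the constants and satisfies $s_i'=\eta_i(s_i)$.
\end{enumerate}
They hold at time $0$, with the initial configuration and the identity on $C$.

A good injection $\eta$ with fewer than $W$ values in its domain extends to any further value $a$. If $a$ is unreleased, map it to itself. It is in $Z$ by (a), it is not yet an image, and it has the required marks by (I1). If $a$ is released, its profile $\pi$ is full. By (c), some released member of $Z(\pi)$ is not yet an image. Map $a$ to it. The colour is right, and so are the marks, by (I2).

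Consider the move from time $i$ to time $i+1$, with arguments $\bar d$. Extend $\eta_i$ to $\bar d$, obtaining $\eta$. For each test of the move separately, extend $\eta$ to the at most $W$ values of that test, and replace the test by its image. Each extension is injective, fixes the constants and preserves colours, and all relations are unary. So the images are successful tests at $(s_i',F_i')$ with arguments $\eta(\bar d)$. They form a move, after discarding duplicate participants. Let $(s'_{i+1},F'_{i+1})$ be its result.

A product $(l,a)$ of the original move gives the product $(l,\eta'(a))$, where $\eta'$ is the extension used for the corresponding participant. If $a$ is unreleased at time $i$, then $\eta'(a)=a$. So such a value has in $F'_{i+1}$ all its marks from $F_{i+1}$. With (b), this gives (I1). It also gives (I2), because a member of $Z(\pi)$ that first attains $\pi$ at time $i+1$ is unreleased at time $i$.

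Every value held at time $i+1$ is in the domain of $\eta$. Let $\eta_{i+1}$ be the restriction of $\eta$ to these values. Then $s'_{i+1}=\eta_{i+1}(s_{i+1})$. All extensions agree with $\eta$ on its domain, so new marks on held values are matched. A value that is unreleased at time $i+1$, or that becomes released just then, was unreleased at time $i$ and is fixed. A value released at time $i$ has an image that stays released, by (b). So $\eta_{i+1}$ is good at time $i+1$, which gives (I3).

Finally, extend $\eta_N$ to the test of the goal. This gives a witness over $Z$, and Lemma~\ref{lem:short} gives membership in \NEXP. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

We use the following conventions here and in Appendix~\ref{app:undec}. An agent \emph{posts} $l(\bar t)$ by moving from its initial control state, which the protocol requires, to control state $l$, storing $\bar t$. A rule $l(\bar t)\Leftarrow\varphi$ denotes a local action that posts $l(\bar t)$ under the protocol $\varphi$. The data variables of the rule are the parameters of the action.

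Inside a formula, $l(\bar t)$ abbreviates $l^{[j]}\land\bigwedge_h x_h^{[j]}=t_h$, with a new \textsc{id} variable $j$. It occurs only positively, so it expresses that the fact $(l,\bar t)$ is present. We write $x,y$ for the registers of the environment. Protocols of the environment implicitly test its control state, and registers that are not mentioned keep their values.

\paragraph{\NP-hardness for $(0,0,0)$.}
In a propositional formula, replace the $i$-th variable by $j_i=j_0$, and take the result as the goal. Use one agent template and no executable actions. If the goal holds in a snapshot, the formula is satisfiable. If the formula is satisfiable, the goal holds in the initial snapshot with two agents.

\paragraph{\PSP-hardness for $(0,1,1)$.}
Unary relations $B_1,\dots,B_n$ give each value $a$ a bit vector $\beta(a)$. Code the configurations of a polynomial-space Turing machine on a given input by such vectors. There are Boolean formulae $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Acc}$ of polynomial size for the initial configuration, the steps and acceptance.

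The environment first stores in $x$ a parameter $p$ with $\mathit{Init}(\beta(p))$. It then repeatedly stores a parameter $p$ with $\mathit{Step}(\beta(x),\beta(p))$. The goal is that the first action has occurred and $\mathit{Acc}(\beta(x))$ holds. Under any interpretation, the stored values trace a computation. Under an interpretation that realises every vector, every computation can be traced.

\paragraph{\EXP-hardness for $(1,0,1)$.}
Alternating polynomial space equals \EXP\ \cite{CKS81}. Use the same coding for an alternating machine with binary branching. Let $\mathit{Win}(u_1,u_2,u)$ say that $u$ is existential and has the successor $u_1$, or is universal and has exactly the successors $u_1,u_2$. Take the rules
\begin{align*}
\st{win}(p)&\Leftarrow \mathit{Acc}(\beta(p)),\\
\st{win}(p)&\Leftarrow \st{win}(p_1)\land\st{win}(p_2)\land\mathit{Win}(\beta(p_1),\beta(p_2),\beta(p)),
\end{align*}
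and the goal $\st{win}^{[j]}\land\mathit{Init}(\beta(x_1^{[j]}))$. Every posted value codes a configuration from which the machine accepts. If every vector is realised, every such configuration is coded by a value that can be posted.

\paragraph{\NEXP-hardness for $(1,1,1)$.}
We reduce from square tiling, which is \NEXP-complete \cite{Boas97}. The input is $n$ in unary, a set $\Theta$ of tiles, a tile $\tau_0$, and relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$. Number the cells of the $2^n\times2^n$ square row by row. A tiling is a map $f:\{0,\dots,4^n-1\}\to\Theta$ such that $f(0)=\tau_0$ and
\begin{equation}\label{eq:tile}
(f(i-1),f(i))\in\mathit{Hor}\ \text{ if }2^n\nmid i,\qquad
(f(i-2^n),f(i))\in\mathit{Ver}\ \text{ if }i\ge2^n .
\end{equation}
All arithmetic below is on $2n$-bit numbers, without overflow, and is expressed by Boolean formulae of polynomial size.

Unary relations give each value a $2n$-bit \emph{number} and a set of tiles. There are two synchronisation actions. In both, the environment stores a parameter $p$, which must have exactly one tile, and the participants post $\st{cell}(p)$. The first action is performed once, at the start, and requires number $0$ and tile $\tau_0$. The second has a further parameter $p'$ and requires that:
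\begin{itemize}
\item the number $i$ of $p$ is the number of $x$ plus one;
\item if $2^n\nmid i$, the tiles of $x$ and $p$ are in $\mathit{Hor}$;
\item if $i\ge2^n$, then $\st{cell}(p')$ holds, $p'$ has number $i-2^n$, and the tiles of $p'$ and $p$ are in $\mathit{Ver}$.
\end{itemize}
The goal is that the first action has occurred and $x$ has number $4^n-1$.

The posted values are exactly those stored in $x$ by these actions, one for each number reached. So their tiles satisfy \eqref{eq:tile}. Conversely, a tiling gives a witness under an interpretation with one value for each cell.

\paragraph{\NEXP-hardness for $(1,2,0)$.}
Without relations, we record numbers and tiles as marks. The possible marks are the tiles and the pairs $(b,c)$, for a bit position $b$ and $c\in\{0,1\}$. Each mark is posted by an agent template of its own. The \emph{marks of $(i,\tau)$} are $\tau$ and the pairs $(b,i_b)$, where $i_b$ is bit $b$ of $i$.

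Bits and tiles are constants. An action receives a number as a tuple of parameters that its protocol restricts to bits. Let $\mathit{has}(t,i)$ say that $t$ carries the mark $(b,i_b)$ for every $b$. This formula has polynomial size and is positive in the marks. To \emph{write $(i,\tau)$ on $p$} is to perform a synchronisation in which exactly the templates of the marks of $(i,\tau)$ may take part, each posting its mark on $p$. Some of these marks may fail to be posted.

The environment first writes $(0,\tau_0)$ on $\bot$ and enters $\st{ready}$. It then has three actions.
\begin{itemize}
\item From $\st{ready}$ to $\st{scan}$: write $(i,\tau)$ on $p$ and set $y:=p$. The protocol requires $p\ne x$, $i\geq1$ and $\mathit{has}(x,i-1)$. If $2^n\nmid i$, it requires a tile mark $\tau'$ on $x$ with $(\tau',\tau)\in\mathit{Hor}$. If $i\ge2^n$, it requires $\mathit{has}(p',i-2^n)$ and a tile mark $\tau'$ on $p'$ with $(\tau',\tau)\in\mathit{Ver}$.
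\item From $\st{scan}$ to $\st{scan}$: set $x:=p$, if $p\ne y$, $i\geq1$, $\mathit{has}(x,i)$ and $\mathit{has}(p,i-1)$.
\item From $\st{scan}$ to $\st{ready}$: set $x:=y$, if $\mathit{has}(x,0)$.
\end{itemize}
The goal is that the environment is in $\st{ready}$ and $\mathit{has}(x,4^n-1)$ holds.

We claim the following whenever the environment is in $\st{ready}$. For some $h$ there are distinct values $a_0,\dots,a_h$ and a map $f$ that satisfies the tiling conditions on cells $0,\dots,h$. Moreover $x=a_h$, no other value has marks, and the marks of each $a_g$ are among those of $(g,f(g))$.

This holds on first entry. In the next write, the protocol forces $i=h+1$ and, if $i\ge2^n$, also $p'=a_{i-2^n}$. So setting $f(i)=\tau$ respects \eqref{eq:tile}. After the write, all values other than $y$ have their previous marks. Throughout the scan $x\neq y$, so $x$ must run through $a_h,a_{h-1},\dots,a_0$ before the environment can return to $\st{ready}$. Thus $y$ differs from all of these, and the claim is restored with $a_{h+1}=y$.

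So a witness gives a tiling. Conversely, a tiling gives a witness if we choose distinct values and let all marks be posted. \qed

\subsection{Proof of Theorem~\ref{thm:undec}}
\label{app:undec}

A two-counter machine has instructions of the forms ``increment $c$ and go to $i'$'' and ``if $c=0$ go to $i'$, else decrement $c$ and go to $i''$'', and a halting label. It is undecidable whether such a machine halts from its first label $i_0$ with both counters at zero \cite{Minsky67}. In both reductions the system builds a list $a_0=\bot,a_1,\dots,a_n$ of distinct values, and $a_u$ represents the number $u$.

\paragraph{The case $(2,1,0)$.}
Take the rules
\[
\st{far}(\bot,p)\Leftarrow p\ne\bot,\qquad
\st{far}(z',p)\Leftarrow\st{far}(z,p)\land\st{link}(z,z')\land p\ne z' .
\]
There is one synchronisation action, with parameters $z,p$. The environment requires $z=x\land\st{far}(z,p)$ and sets $x:=p$. The participants post $\st{link}(z,p)$.

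The following is invariant. The successive contents $a_0,\dots,a_n$ of $x$ are distinct. The $\st{link}$ facts are exactly $\st{link}(a_u,a_{u+1})$ for $u<n$. Every fact $\st{far}(z,p)$ has $z=a_u$ and $p\notin\{a_0,\dots,a_u\}$ for some $u\le n$. The two rules preserve the last property. The synchronisation needs $\st{far}(a_n,p)$, so it appends a new value. Conversely, any new value can be appended after $n+1$ applications of the rules.

To simulate the machine, add $\st{conf}_{i_0}(\bot,\bot)\Leftarrow\mathit{true}$. For an increment of the first counter at label $i$, add
\[
\st{conf}_{i'}(z',p)\Leftarrow\st{conf}_i(z,p)\land\st{link}(z,z').
\]
For a test of the first counter, add
\[
\st{conf}_{i'}(\bot,p)\Leftarrow\st{conf}_i(\bot,p),\qquad
\st{conf}_{i''}(z',p)\Leftarrow\st{conf}_i(z,p)\land\st{link}(z',z).
\]
Treat the second counter symmetrically. Every $\st{conf}$ fact has the form $\st{conf}_i(a_u,a_v)$ for a reachable configuration $(i,u,v)$ of the machine. Every reachable configuration can be posted once the list is long enough. So an agent can reach the state $\st{conf}_{\mathit{halt}}$ iff the machine halts.

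\paragraph{The case $(1,2,2)$.}
Let $S$ be a binary relation symbol, and put
\[
\mathit{in}(t):\ t=\bot\lor\st{node}(t),\qquad
E(t,t'):\ \mathit{in}(t)\land\mathit{in}(t')\land t\ne t'\land S(t,t').
\]
The environment starts in $\st{ready}$ and has the following actions.
\begin{itemize}
\item From $\st{ready}$ to $\st{scan}$: set $y:=p$, if $p\ne x\land S(x,p)\land\neg S(p,x)$.
\item From $\st{scan}$ to $\st{scan}$: set $x:=p$, if $E(p,x)\land p\ne y\land\neg S(p,y)\land\neg S(y,p)$.
\item From $\st{scan}$ to $\st{ready}$, as a synchronisation: set $x:=p$, if $x=\bot\land p=y$. The participants post $\st{node}(p)$.
\end{itemize}
Under any interpretation the following is invariant. The values satisfying $\mathit{in}$ are distinct values $a_0=\bot,\dots,a_n$. For $u\ne v$, the atom $S(a_u,a_v)$ holds iff $v=u+1$. In $\st{ready}$ we have $x=a_n$.

Indeed, $E$ is then exactly the successor relation of the list. So during a scan $x$ must run through $a_n,\dots,a_0$ before the synchronisation is enabled. By then $y$ has been checked against every $a_u$. It differs from all of them, and the only $S$-edge between it and the list is $S(a_n,y)$. Appending $y$ therefore preserves the invariant. If $S$ is the successor relation on an infinite sequence of distinct values starting at $\bot$, lists of every length can be built.

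From $\st{ready}$ the environment may also set $x,y:=\bot$ and enter the control state $i_0$. From then on it runs the machine, with the counters in $x$ and $y$. An increment of $x$ stores a $p$ with $E(x,p)$, a decrement stores a $p$ with $E(p,x)$, and the zero test is $x=\bot$. The same applies to $y$. This simulation is exact, and it blocks only if the list is too short. So the halting label is reachable iff the machine halts. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}
\label{app:conc}

We again simulate a two-counter machine. All actions are local, so in every step each component with an executable action must perform one.

The environment has a control state for each label and starts in $i_0$. It also has a state $i^+$ for each instruction $i$, and a state $i^0$ for each test $i$. From an instruction $i$ it may always move to $i^+$ and, if $i$ is a test, to $i^0$. From $i^0$ it may always move to the label of the zero branch. From $i^+$ it may move if some worker is $\st{picked}$. It then goes to the next label, which for a test is that of the non-zero branch.

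\emph{Workers} have control states $\st{free}$ (initial), $c_1$, $c_2$ and $\st{picked}$, and the following actions.
\begin{itemize}
\item A worker that is not $\st{picked}$ may perform $\st{wait}$, which changes nothing.
\item A worker may move to $\st{picked}$ if it is $\st{free}$ and the environment is at an increment, or if it is in $c$ and the environment is at a test of $c$.
\item A $\st{picked}$ worker may move when the environment is in some $i^+$. It goes to $c$ if $i$ increments $c$, and to $\st{free}$ if $i$ is a test.
\end{itemize}

Call a snapshot \emph{faulty} if two distinct workers are $\st{picked}$, or if the environment is in $i^0$ for a test $i$ of $c$ and some worker is in $c$ or $\st{picked}$. This is expressed by an agent formula. \emph{Sentinels} start in $\st{ok}$ and have one action, which leads to $\st{ko}$ and is executable exactly in faulty snapshots. The goal is that the environment is at the halting label and some sentinel is $\st{ok}$. All these formulae are local. Their atoms $l^{[i]}$ can be written with one state variable per template, as in \cite{FGM20}.

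Suppose the machine halts. Take one sentinel and enough workers, and represent each counter $c$ by the number of workers in state $c$. Let one worker be picked for each increment or decrement and none for a zero branch, while the others wait. No snapshot is faulty, so the goal is reached.

Conversely, take a run to the goal. Some sentinel is $\st{ok}$ throughout, so no snapshot before the last is faulty. We show by induction that, whenever the environment is at a label, no worker is $\st{picked}$, and the label and the numbers of workers in $c_1$ and $c_2$ form a reachable configuration of the machine.

From an instruction $i$, the environment must move in the next step, during which some workers may become $\st{picked}$. The resulting snapshot is not the last, so it is not faulty.
\begin{itemize}
\item Suppose the environment is in $i^0$. Then no worker is in the tested counter or $\st{picked}$. So that counter was zero, and the next step takes the zero branch.
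\item Suppose it is in $i^+$. If no worker were $\st{picked}$, it would stay there forever. So exactly one is. This worker and the environment each have exactly one executable action, and both must perform it. The result is a correct increment, or a correct decrement of a non-zero counter.
\end{itemize}
In both cases the claim is restored. Hence the machine reaches its halting label. \qed

\end{document}
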